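# Bayes variable selection in semiparametric linear models: inconsistency, its smoothness threshold, and a remedy

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric priors on the residual density are meant to make Bayesian variable selection reliable when that density is unknown. We show that they can instead produce overwhelming evidence for a predictor that is independent of the response. For rate-adaptive Dirichlet process mixtures of normals and integer-valued predictors, this happens along a subsequence of sample sizes for a generic residual density of Hölder smoothness $s<1$, if the predictor is suitably sparse. For a balanced binary predictor it happens when $s<3/4$. The Bayes factor is consistent when $s>1$, so the threshold over the class of designs is exactly one. For the canonical Pólya tree the failure occurs at all large sample sizes, even with normal residuals. We also show how to modify any proper residual prior, when the law of the predictors is known, to obtain a finite-sample bound on overfitting that holds for every residual distribution.

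## 1. INTRODUCTION

Bayes factors for normal linear models are consistent under standard priors, because a superfluous coefficient improves the log likelihood by $O_P(1)$ and costs about $\frac12\log n$. When normality is doubtful, it is common to give the residual density a nonparametric prior. The usual choices are Dirichlet process (DP) mixtures (Kuo and Mallick, 1997) and Pólya trees (Lavine, 1994; Walker and Mallick, 1999).

Kundu and Dunson (2011) raised the question of whether selection remains consistent in this setting. The question already arises for
$$
\mathcal M_1:\ Y_i=\epsilon_i,\qquad \mathcal M_2:\ Y_i=\beta x_i+\epsilon_i,\qquad \epsilon_i\sim f,\quad f\sim\Pi. \tag{1}
$$
Their argument conditions on the cluster allocation and treats the data as normal given that allocation. It therefore leaves open what happens at a fixed density outside the mixture family.

Later positive results require symmetry and considerable smoothness. Chae, Kim and Kleijn (2019) and Chae, Lin and Dunson (2019) treat true densities that are symmetric normal mixtures. Lee, Chae and Lin (2021) allow Hölder densities and $p>n$, and their worked example needs smoothness above $16.25$. These results do not say whether selection needs smoothness at all.

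Known negative results have other causes. Diaconis and Freedman (1986) and Petrone and Raftery (1997) exploit ties under a discrete DP, and Linero (2026) studies a prior on its precision. Castillo and Rousseau (2015) show that adaptive priors can bias the posterior of a smooth functional.

We identify a different mechanism. A flexible residual prior fits some of the sampling noise. A tiny coefficient on an irrelevant predictor rearranges that noise, and some rearrangements fit far better than the original one. The gain in log marginal likelihood can be a power of $n$, even when the density is estimated at the minimax rate. We prove this through a lower bound on the fluctuations of log marginal likelihoods that applies to any residual prior.

Section 2 specifies the models and Section 3 gives the main results. Section 4 constructs the modified prior, and Section 5 discusses what remains open. Proofs are in the Appendix.

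## 2. SEMIPARAMETRIC LINEAR MODELS

### 2.1 MODEL FORMULATION

Data are generated under $\mathcal M_1$, with residuals i.i.d. from $f_0$ and independent of the predictor. We use the following assumptions.

*(A1)* $x_i=B_iV_i$, with all factors independent. The $B_i$ are Bernoulli with mean $\rho=n^{b-1}$, where $0<b\le1$. The $V_i$ are copies of a bounded, nondegenerate variable $V$ with mean zero.

*(A2)* Under $\mathcal M_2$, $\beta$ is independent of $f$ and has a continuous prior density $\pi$ with $\pi(0)>0$.

*(A3)* $f=P*\phi_\sigma$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density, $P\sim DP(\alpha P_0)$, and $P_0$ is a fixed normal law. Independently, $\sigma$ has a proper prior whose density on $(0,1]$ lies between $ce^{-C/\sigma}$ and $Ce^{-c/\sigma}$.

Under (A1), the number of subjects with $x_i\ne0$ is of order $n^b$. Taking $b=1$ and $V=\pm1$ gives a balanced randomized experiment. Assumption (A3) includes an inverse-gamma prior on $\sigma$. This is the specification known to adapt to unknown smoothness (Kruijer, Rousseau and van der Vaart, 2010; Shen, Tokdar and Ghosal, 2013).

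Let $C_b^\infty$ be the bounded functions on $\mathbb R$ with bounded derivatives of every order. Let $\mathcal W^s$ consist of the functions $w$ with $\inf w>0$ in the closure of $C_b^\infty$ under the Hölder norm of order $s$. Put $\phi=\phi_1$ and
$$
f_w=\phi w\Big/\int\phi w .
$$
These densities are bounded above and below by multiples of $\phi$, so tails play no role. The set $\mathcal W^s$ is open in a Banach space. A property is *generic* if it holds on a countable intersection of dense open subsets.

### 2.2 Bayes Factor in Semiparametric Linear Models

Write $m(r)=\int\prod_i f(r_i)\,\Pi(df)$ and $Z(t)=\log m(\epsilon-tx)$. The Bayes factor in favor of the false model is
$$
BF^n_{21}=\int e^{Z(t)-Z(0)}\pi(t)\,dt. \tag{2}
$$
Consistency under $\mathcal M_1$ means that (2) tends to zero in probability.

## 3. ASYMPTOTIC PROPERTIES

We begin with two lemmas that hold for any $\Pi$. The first shows that fluctuations of $Z$ in either direction eventually favor the larger model.

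Let $\delta=\delta_n\to0$ with $\delta\ge1/n$, and let $M=M_n\gg\log n$. Call a sequence $t=t_n$ *admissible of order* $j\in\mathbb Z$ if $t=j\delta+O(n^{-3})$. The true density may depend on $n$.

**Lemma 1.** *Suppose that:*

*(a) for all admissible $t,t_1,\dots,t_k$ and every bounded $\Psi$ with bounded first and second derivatives,*
$$
E\Psi\Big(\Big\{\tfrac{Z(t+t_i)-Z(t)}M\Big\}_{i\le k}\Big)-E\Psi\Big(\Big\{\tfrac{Z(t_i)-Z(0)}M\Big\}_{i\le k}\Big)\to0;
$$

*(b) $\Pr\{|Z(t)-Z(0)|\le M\}\to0$ for every admissible $t$ of nonzero order.*

*Then, under (A2), $\Pr(\log BF^n_{21}>M/2)\to1$.*

The second lemma reduces (b) to a calculation with one observation left out. Fix $t$ and put $r_i=\epsilon_i-tx_i$ and $D=Z(t)-Z(0)$. Let $D'$ be $D$ computed from the first $n-1$ observations, and let $\Delta=D-D'$.

Given a function $u(\cdot)$ constructed symmetrically from $r_1,\dots,r_{n-1}$, define
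$$
T=B_n\{u(\epsilon_n-tV_n)-E_Vu(\epsilon_n-tV)\},\qquad W=E(\Delta T\mid\text{observations }1,\dots,n-1).
$$
Define $T^-$ in the same way from any function $u^-$ constructed from $r_1,\dots,r_{n-2}$.

**Lemma 2.** *For all $M,v>0$,*
$$
\Pr(|D|\le M)\le \Pr(W<v)+\frac{E\Delta^2}{M^2}+\frac{15}v\left[M\Big\{\frac{ET^2}n+E(T-T^-)^2\Big\}^{1/2}+\frac{E(\Delta^2|T|)}M+EW_-\right].
$$

Our main result concerns DP mixtures. With the convention $1/0=\infty$, define
$$
s_*(b)=\min\Big\{\frac b{2-2b},\ \frac{4-b}{2+2b}\Big\}.
$$
Thus $s_*(1)=3/4$, and the maximum is $s_*(2/3)=1$.

**Theorem I.** *Assume (A1)–(A3), let $V$ be integer-valued, and let $0<s<s_*(b)$. For generic $w\in\mathcal W^s$ and $f_0=f_w$,*
$$
\limsup_{n\to\infty}\Pr\big(\log BF^n_{21}>n^a\big)=1\qquad\text{for every }0<a<\frac b2-\frac s{1+2s}.
$$

REMARK 1. The range of $a$ is nonempty. Along a subsequence, the posterior probability of the true model tends to zero, even if the prior odds penalize $\mathcal M_2$ by any power of $n$. Yet Lemma 3 below shows that the posterior under $\mathcal M_1$ estimates $f_0$ at rate $n^{-s/(1+2s)+o(1)}$.

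REMARK 2. The exponents have a simple explanation. A faint ripple of frequency $K\ll n^{1/(1+2s)}$ in $f_0$ forces the bandwidth down to about $1/K$. The posterior then fits noise at lower frequencies. Shifting residuals by multiples of the ripple's period preserves the ripple and rearranges the noise. This costs about $n\rho/K^2$ in log likelihood, but changes the fit to the noise by about $(\rho K)^{1/2}$.

The next theorem shows that the smoothness restriction is necessary.

**Theorem II.** *Assume (A1)–(A3), let $\pi$ have compact support, and let $f_0=f_w$ with $w\in\mathcal W^s$.*

*(I) If $s>1$, then $BF^n_{21}=O_P(n^{-b/2})$.*

*(II) If $s>b/(2-2b)$, then $BF^n_{21}\to0$ in probability.*

REMARK 3. For integer-valued predictors, $s_*(b)$ is therefore the exact threshold for every $b\le2/3$. Over all designs in (A1), the exact threshold is $s=1$. No symmetry is assumed.

For Pólya trees, neither a rough density nor a discrete predictor is needed. The *canonical Pólya tree* partitions the line at the dyadic quantiles of $N(0,1)$ and uses independent $\mathrm{Beta}(\alpha l^2,\alpha l^2)$ splits at level $l$.

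**Theorem III.** *Let $\Pi$ be the canonical Pólya tree, and assume (A1) with $b=1$ and (A2). Suppose $f_0$ has finite Fisher information for location and $\int e^{cy^2}f_0(y)\,dy<\infty$ for some $c>0$. Then*
$$
\lim_{n\to\infty}\Pr\big(\log BF^n_{21}>n^a\big)=1\qquad\text{for every }0<a<1/2 .
$$

REMARK 4. Theorem III covers $f_0=\phi$ and every finite normal mixture.

REMARK 5. Theorems I and III also affect interval estimation. Suppose the true coefficient is $\beta_0$, with $\pi(\beta_0)>0$ and $\pi$ compactly supported. The posterior density at $\beta_0$ equals $\pi(\beta_0)$ divided by (2), computed with the translated prior. It is thus exponentially small in a power of $n$. Highest posterior density regions of any fixed level have coverage tending to zero, along a subsequence in the case of Theorem I.

## 4. A RESIDUAL PRIOR CLOSED UNDER OMITTED PREDICTORS

In these examples the larger model uses an irrelevant predictor as a source of extra noise. It loses this advantage if the residual prior already allows noise of that kind.

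Consider $Y_i=x_i'\beta+\epsilon_i$, with i.i.d. rows $x_i\in\mathbb R^p$ of known law. Include predictors independently with prior odds $\omega$, and give included coefficients independent density $\pi$. Let $\gamma$ be the included set and $\gamma_0$ the true one.

Let $\Lambda_0$ be this prior on $\beta$ conditioned on $\beta\neq0$. Choose a probability measure $\Lambda$ whose density $q$ with respect to $\Lambda_0$ satisfies $q\ge1/2$ and $q(\theta)\to\infty$ as $\theta\to0$. Given any proper residual prior $\Pi$, define $\Pi^*$ as follows.

*Step 1:* Draw $f\sim\Pi$, and draw $N$ with $\Pr(N=k)=2^{-k-1}$ for $k\ge0$.

*Step 2:* Draw $\theta_1,\dots,\theta_N$ independently from $\Lambda$.

*Step 3:* Convolve $f$ with the laws of $x'\theta_1,\dots,x'\theta_N$.

The same prior $\Pi^*$ is used in every model. It retains at least half the mass that $\Pi$ gives to any set.

**Theorem IV.** *Use the residual prior $\Pi^*$. Suppose that the block of predictors outside $\gamma_0$ is independent of $(X_{\gamma_0},\epsilon)$.*

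*(I) For every $n$, every $p$, and every distribution of $\epsilon$,*
$$
E\,\frac{\Pr(\gamma\supsetneq\gamma_0\mid X,Y)}{\Pr(\gamma=\gamma_0\mid X,Y)}\le4\{(1+\omega)^p-1\}.
$$
*In particular, $\Pr(BF^n_{21}>t)\le4/t$ in model (1).*

*(II) Let $p$, the priors and the row law be fixed, with nonsingular row covariance. Let the residuals be i.i.d. and independent of $X$. If the true law of $(x,Y)$ is in the Kullback–Leibler support of the prior under $\gamma_0$, then $\Pr(\gamma=\gamma_0\mid X,Y)\to1$ in probability.*

## 5. DISCUSSION

Estimating the residual density well does not make variable selection consistent. For adaptive DP mixtures, the critical regularity over our class of designs is one derivative. For the canonical Pólya tree, no amount of smoothness helps.

Several cases remain open. For $b>2/3$ we have not settled $s_*(b)\le s\le1$, and boundary values of $s$ are not treated. Theorem I does not cover an inverse-gamma prior on $\sigma^2$, or the variant of Kundu and Dunson (2011) in which the base measure shrinks with $\sigma$. Both penalize small bandwidths more heavily than (A3). Theorem III does not cover mixtures of Pólya trees (Hanson and Johnson, 2002). It would also be useful to extend Theorem IV to deterministic designs.

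## APPENDIX: PROOF OF RESULTS

Constants $c,C>0$ may change from line to line. We write $a_n\lessapprox b_n$ if $a_n\le n^{o(1)}b_n$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. An event has *overwhelming probability* if the probability of its complement is negligible.

Let $\|\cdot\|$ be the supremum norm and $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We write $\mathbb P_n$ for the empirical measure of the sample in use, $\langle\cdot\rangle$ for posterior expectation, and $\bar f=\langle f\rangle$ for the predictive density. Hats denote Fourier transforms. Put $R=(\log n)^{2/3}$ and $\zeta=e^{-\log^2n}$.

Fix an even Schwartz function $\Phi$ with $\hat\Phi=1$ on $[-1,1]$ and $\hat\Phi=0$ off $[-2,2]$. Put $\Phi_h=h^{-1}\Phi(\cdot/h)$. Taylor expansion gives $\|g-g*\Phi_h\|\le C_kh^k\|g^{(k)}\|$, and the bound $Ch^s$ for $g$ bounded in the Hölder norm of order $s$.

**Proof of Lemma 1.** Fix $J$. Let $\beta_k=k\delta+U_k$, where the $U_k$ are independent and uniform on $[0,n^{-3}]$. Choose a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,-1]$ and zero on $[0,\infty)$. Put
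$$
\Psi_k=\prod_{0<|j|\le J}\chi\big(\{Z(\beta_{k+j})-Z(\beta_k)\}/M\big).
$$
At most one of $\Psi_0,\dots,\Psi_J$ is nonzero. The law of $(\beta_{k+j}-\beta_k)_j$ does not depend on $k$. With $t_j=\beta_j-\beta_0$, hypothesis (a) therefore gives
$$
E\prod_{0<|j|\le J}\chi\big(\{Z(t_j)-Z(0)\}/M\big)\le\frac1{J+1}+o(1).
$$
By (b), some $Z(t_j)$ exceeds $Z(0)+M$, except with probability at most $(J+1)^{-1}+o(1)$.

Each $t_j$ has density at most $n^3$. By Markov's inequality conditional on the data, with probability tending to one,
$$
\max_j e^{Z(t_j)}\le n^3e^{M/3}\int_{|t|\le(J+1)\delta}e^{Z(t)}dt .
$$
On both events, $BF^n_{21}\ge cn^{-3}e^{2M/3}$. Let $J\to\infty$. ∎

**Proof of Lemma 2.** The argument adapts the cavity method (Talagrand, 2011) and the leave-one-out variance calculation of stability theory (Bousquet and Elisseeff, 2002).

Let $T_i$ be $T$ with observation $i$ in the role of observation $n$, and put $S=\sum_iT_i$. Let $T_i^j$ be $T^-$ with $(i,j)$ in the roles of $(n,n-1)$. Both $T_i$ and $T_i^j$ integrate to zero over $V_i$, and $T_i^j$ does not involve $V_j$. Hence $ET_iT_j=E(T_i-T_i^j)(T_j-T_j^i)$ for $i\ne j$, and
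$$
ES^2\le nET^2+n^2E(T-T^-)^2 .
$$

Put $G(z)=M\tanh(z/M)$. By symmetry, $EG(D)T=EG(D)S/n\le ME|S|/n$. Also $EG(D')T=0$. Since $|G''|\le1/M$, Taylor expansion gives
$$
E\{G'(D')W\}\le ME|S|/n+E(\Delta^2|T|)/M .
$$
Finally,
$$
G'(D')W\ge(v/15)\,1\{|D'|\le2M,\ W\ge v\}-W_-,
$$
and $\Pr(|\Delta|>M)\le E\Delta^2/M^2$. ∎

We next record a contraction result that is uniform in the true density. Its proof follows the method of Ghosal, Ghosh and van der Vaart (2000).

**Lemma 3.** *Assume (A3), and let $K=n^\kappa$ with $0<\kappa<1$. Let $w=w_n$ be bounded away from zero and bounded in a fixed Hölder norm, with $\|w-w*\Phi_{1/K}\|\le C(K/n)^{1/2}$. Let $p$ be the convolution of $f_w$ with any probability law on $[-C,C]$. For an i.i.d. sample from $p$ of size between $n/2$ and $n$, the following hold with overwhelming probability, uniformly in $p$.*

*(i) For each fixed $k$, $\langle(1+\sigma^{-k})1_{\mathcal S^c}\rangle\le e^{-K}$, where*
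$$
\mathcal S=\{H^2(f,p)\le K(\log n)^{12}/n,\ \ \sigma\ge\sigma_0\},\qquad\sigma_0=1/(K\log^6n).
$$

*(ii) $H^2(\bar f,p)\lessapprox K/n$, and $|\log\bar f(y)|\le C(\log n+y^2)$ for all $y$.*

**Proof.** *Approximation.* Put $w_K=w*\Phi_{1/K}$ and $d^2=1-K^{-2}$. Obtain $\tilde w$ from $w_K$ by the Fourier multiplier $\exp\{\lambda^2/(2d^2K^2)\}$. Then $\tilde w-w_K$ is the convolution of $w$ with a Schwartz kernel of scale $1/K$ and integral zero. It tends to zero uniformly, so $\tilde w>0$ for large $n$.

Completing the square gives $\phi w_K=\{\phi_d\,\tilde w(\cdot/d^2)\}*\phi_{1/K}$. Hence some probability law $Q$ satisfies
$$
\big|\log\{p/(Q*\phi_{1/K})\}\big|\le C(K/n)^{1/2}. \tag{3}
$$
For any probability law $Q$, any $\sigma$, and $h=\sigma/\log n$, Poisson summation gives
$$
Q*\phi_{\sqrt2\sigma}(y)=\{1+O(\zeta)\}\sum_{l\in\mathbb Z}q_l\,\phi_\sigma(y-lh),\qquad q_l=h\,(Q*\phi_\sigma)(lh), \tag{4}
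$$
with $\sum_l q_l=1+O(\zeta)$.

*Prior mass.* Use (4) with $\sigma=1/(\sqrt2K)$, retaining the $N\le CK\log^2n$ grid points in $[-2R,2R]$. Consider the prior event on which:

- the bandwidth is within relative error $n^{-2}$ of this value;
- the first $N$ stick-breaking atoms are within $n^{-3}$ of the grid points;
- their weights $v_l$ lie in $(1-1/n)q_l+[0,n^{-3}]$.

The weights have joint density at least $\alpha^N(1-\sum v_l)^{\alpha-1}$, so this event has probability at least $\exp(-CK\log^4n)$. On it, $f\ge(1-C/n)\,Q*\phi_{1/K}$ throughout $[-R,R]$. Indeed, terms with $|y-lh|\le\sigma\log n$ decrease by a relative amount $O(1/n)$, and the other terms are negligible relative to $p(y)\ge ce^{-y^2}$.

By (3) and Hoeffding's inequality, with overwhelming probability the sample lies in $[-R,R]$ and
$$
m(r)\Big/\prod_i p(r_i)\ge\exp(-K\log^5n). \tag{5}
$$

*Tests.* Merge the complement of $[-R,R]$ into one point. This changes squared Hellinger distances to $p$ negligibly. Every $f$ with $\sigma\ge\sigma_0$ has the form $Q*\phi_{\sigma_0}$. Rounding the weights in (4) shows that these densities have Hellinger entropy at most $K\log^{10}n$ at radius $1/n$.

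If a class has packing entropy at most $E$ at radius $e/2$ and $ne^2\ge1$, there is a test of $p$ against its members at distance at least $e$ whose error probabilities are at most $C\exp(E-cne^2)$ (Ghosal, Ghosh and van der Vaart, 2000, Theorem 7.1). Moreover,
$$
\int_{\sigma<\sigma_0}(1+\sigma^{-k})\,d\Pi\le\exp(-cK\log^6n).
$$
These bounds, (5), Fubini's theorem and Markov's inequality prove (i).

The first part of (ii) follows by convexity. On $\mathcal S$ the bandwidth is bounded above, because $f\le1/\sigma$. The second part then follows from $\alpha(\alpha+n)^{-1}\langle P_0*\phi_\sigma\rangle\le\bar f\le\langle1/\sigma\rangle$. ∎

Two elementary bounds under (A3) will also be used. First, write $z=(y-\mu)/\sigma$. Splitting at $|z|=2\log n$ shows that, for $\sigma\ge\sigma_0$ and fixed $k$,
$$
\int|z|^k\phi_\sigma(y-\mu)\,dP(\mu)\lessapprox f(y)+\zeta. \tag{6}
$$

Second, $\log m(r)$ and its gradient are bounded by a fixed polynomial in $n$ and $|r|$. Jensen's inequality on $\{1/2\le\sigma\le1\}$ gives $\log m\ge-C(n+|r|^2)$. With latent locations $\mu_i$ and $z_i=(r_i-\mu_i)/\sigma$, we also have, for small $c$,
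$$
m(r)\big\langle e^{z_i^2/2+c/\sigma}\big\rangle\le\int\sigma^{-n}e^{c/\sigma}d\Pi\le e^{Cn\log n}.
$$
This bounds both $m$ and $\partial_i\log m=-\langle z_i/\sigma\rangle$. Events of negligible probability therefore contribute negligibly to the expectations below.

**Proof of Theorem I.**

*Step 1: reduction to one ripple.* We use a category argument in the manner of Freedman (1965). Put $\kappa_s=1/(1+2s)$. The hypothesis $s<s_*(b)$ says that $\kappa_s>1-b$ and $5\kappa_s>1+b$. These imply $\kappa_s>1/3$. It suffices to treat rational $a$ with
$$
\max(0,b-2\kappa_s)<a<(b-1+\kappa_s)/2 .
$$
Choose $\kappa<\kappa_s$ close to $\kappa_s$ and $\eta>0$ small, and set
$$
K=n^\kappa,\qquad\delta=(2\pi/K)\lceil n^{2\eta}\rceil,\qquad L=1/\delta,\qquad M=2n^a .
$$
These choices can be made so that each of
$$
\frac{n\rho\delta^2}M,\qquad\frac{M^2}{\rho L},\qquad\frac n{L^3},\qquad\frac{n^{2\eta}}M,\qquad\frac{n^{4\eta}L}n \tag{7}
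$$
is $O(n^{-c})$. Choose $s_1>s$ with $\kappa(1+2s_1)<1$, and put $A=K^{-s_1}$. For $w_0\in C_b^\infty$ with $\inf w_0>0$, define
$$
w_n(y)=w_0(y)+A\cos Ky,\qquad f_n=f_{w_n}.
$$
Then $w_n\to w_0$ in $\mathcal W^s$. We will verify the hypotheses of Lemma 1 under $f_n$.

This suffices. For fixed $n$, the probability of any event is continuous in $w$. The sets
$$
\bigcup_{n\ge k}\{w:\ \Pr\nolimits_w(\log BF^n_{21}>n^a)>1-1/k\}
$$
are therefore open and dense, and we take their intersection over $k$ and $a$.

*Step 2: preliminary bounds.* Let $t$ be admissible, and let $p_t$ be the density of $\epsilon-tx$. Since $V$ is an integer, a shift by $tV$ changes $\cos Ky$ by $O(n^{-2})$. Taylor expansion of the remaining smooth factors, together with $EV=0$, gives
$$
\Big|\log\frac{f_n(y+tV)}{f_n(y)}\Big|\le C\delta(1+|y|),\qquad|p_t(y)-f_n(y)|\le C\rho\delta^2e^{C|y|}f_n(y). \tag{8}
$$

Lemma 3 applies to $p_t$ and to mixtures of such densities. Put $\ell=\log(\bar f/f_n)$. With overwhelming probability,
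$$
|\ell(y)|\le C(\log n+y^2),\qquad\int e^{C|y|}f_n\ell^2\lessapprox\frac Kn,\qquad\int f_n(e^\ell-1-\ell)\lessapprox\frac Kn. \tag{9}
$$
For the integrals, note that $H^2(\bar f,f_n)\lessapprox K/n$, since $\delta^2\le L/n$. Both $\ell^2$ and $e^\ell-1-\ell$ are at most $C(1+\ell_-^2)(e^{\ell/2}-1)^2$. Split the integrals at $|y|=R$.

For $f\in\mathcal S$ we have
$$
e^{-\sigma^2K^2/2}\ge|\hat f(K)|\ge|\hat p_t(K)|-2H(f,p_t)\ge cA .
$$
Consequently,
$$
1/K\lessapprox\sigma\lessapprox1/K\qquad\text{on }\mathcal S. \tag{10}
$$

*Step 3: hypothesis (a).* Put $F(t)=Z(t)-\sum_i\log f_n(\epsilon_i-tx_i)$. By (8), admissible increments of the subtracted sum have mean and variance $O(n\rho\delta^2)$. They are $o_P(M)$, so we may replace $Z$ by $F$.

Let $\nu_0$ and $\nu_1$ be the laws of $(x,\epsilon)$ and $(x,\epsilon-tx)$, and put $\nu_\theta=(1-\theta)\nu_0+\theta\nu_1$. Let $\Xi=\Psi(\{(F(t_i)-F(0))/M\}_i)$. For observations $O_i$ drawn independently from $\nu_\theta$,
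$$
\frac d{d\theta}E_\theta\Xi=nE_\theta\int\Xi(O_1,\dots,O_{n-1},o)\,(\nu_1-\nu_0)(do).
$$
Put $t_0=0$. Adding the observation $o=(x,e)$ increases $F(t_i)$ by $\ell_i(e-t_ix)$, where $\ell_i$ satisfies (9). Expand $\Psi$ in these increments.

- The constant term integrates to zero.
- The linear terms involve $\int\ell_i(p_{t+t_i}-p_{t_i})$. By (8), they are $\lessapprox\rho\delta^2/M$ in absolute value.
- The remainder is $\lessapprox\rho\delta K/(nM^2)$. This uses (9) and $|\nu_1-\nu_0|\le C\delta e^{C|e|}1\{x\ne0\}\nu_0$.

After multiplication by $n$, both bounds tend to zero by (7). This proves (a).

*Step 4: the predictive density reproduces the sample.* Let $r_i$ be a sample from $p_t$. Put $h=n^{-\eta}/K$ and $\Gamma=\|(\mathbb P_n-p_t)*\Phi_h\|_1$. Cauchy–Schwarz with weight $1+y^2$ gives $E\Gamma\le C(nh)^{-1/2}$.

We claim that, with overwhelming probability, simultaneously for all bounded $g$ with Fourier spectrum in $[-2L,2L]$,
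$$
\Big|\int g\bar f-\mathbb P_ng\Big|\lessapprox\|g\|\Big\{\frac LK\Big(\Gamma+\sqrt{K/n}\Big)+\frac Kn\Big\}. \tag{11}
$$

Let $g_f(y)=f(y)^{-1}\int g(\mu)\phi_\sigma(y-\mu)\,dP(\mu)$. Given the latent locations, $P$ has law $DP(\alpha P_0+\sum_i\delta_{\mu_i})$. Given $(P,\sigma)$ and the data, $g(\mu_i)$ has mean $g_f(r_i)$. Hence
$$
\Big\langle\int g_ff\Big\rangle=\Big\langle\int g\,dP\Big\rangle=\langle\mathbb P_ng_f\rangle+O(\|g\|/n),
$$
and so
$$
\int g\bar f-\mathbb P_ng=\Big\langle\int(g-g_f)f-\mathbb P_n(g-g_f)\Big\rangle+O(\|g\|/n). \tag{12}
$$

We may restrict the posterior average to $\mathcal S$. There we replace $g-g_f$ by
$$
e_f(y)=\frac{\int\{g(y)-g(\mu)\}\phi_\sigma(y-\mu)\,dP(\mu)}{f(y)+\zeta}.
$$
The pointwise error is at most $2\|g\|\zeta/(f+\zeta)$. Its integral against $f$ is at most $2\|g\|\{2R\zeta+\int_{|y|>R}f\}\lessapprox\|g\|K/n$.

At a data point, $\langle1/f(r_i)\rangle$ is the reciprocal of the predictive density with $r_i$ left out. By Lemma 3(ii), this is at most $\exp\{C(\log n)^{4/3}\}$. The empirical part of the error is therefore a negligible multiple of $\|g\|$.

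Bernstein's inequality for band-limited functions gives $\|g^{(j)}\|\le(2L)^j\|g\|$. In particular, $|g(y)-g(\mu)|\le2L\sigma|z|\,\|g\|$. By (6) and (10), the $k$th derivative of the numerator of $e_f$ is $\lessapprox(L/K)\|g\|K^k(f+\zeta)$ in absolute value. Similarly $|f^{(k)}|\lessapprox K^k(f+\zeta)$. The quotient rule gives
$$
\|e_f^{(k)}\|\lessapprox(L/K)\|g\|K^k\qquad\text{for each fixed }k\ge0 .
$$
Finally,
$$
\Big|\int e_ff-\mathbb P_ne_f\Big|\le2\|e_f\|H(f,p_t)+\|e_f\|\Gamma+2\|e_f-e_f*\Phi_h\|.
$$
The last term is $\lessapprox n^{-\eta k}\|g\|$ for every $k$. This proves (11).

*Step 5: hypothesis (b).* Let $t$ have order $j\ne0$. Choose an even Schwartz function $k\neq0$ with $\hat k\ge0$ supported in $1\le|\lambda|\le2$, and put $k_L=Lk(L\,\cdot)$. In Lemma 2 take
$$
u(y)=\frac1{n-1}\sum_{i<n}k_L(y-r_i),
$$
and obtain $u^-$ by deleting the last summand.

On $L\le|\lambda|\le2L$, both $\hat f_n$ and $\hat p_t$ are negligible. This holds because $\phi w_0$ is a Schwartz function and $L/K\to0$. Thus $Eu(y)$ is uniformly negligible, and
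$$
ET^2\le C\rho L/n,\qquad E(T-T^-)^2\le C\rho L/n^2. \tag{13}
$$
Also $\|u\|\lessapprox(L/n)^{1/2}$ with overwhelming probability. To see this, apply Bernstein's tail inequality on a grid of polynomial mesh in $[-2R,2R]$, and use the decay of $k$ elsewhere.

Let $\ell$ and $\ell_0$ be the functions in (9) for $(r_i)_{i<n}$ and $(\epsilon_i)_{i<n}$, respectively. Then
$$
\Delta=\ell(r_n)-\ell_0(\epsilon_n)+\log\{f_n(r_n)/f_n(\epsilon_n)\}.
$$
By (7)–(9), $E\Delta^2\to0$ and
$$
E(\Delta^2|T|)\lessapprox\rho(K/n)(L/n)^{1/2}\le Cn^{-c}\rho L/n. \tag{14}
$$

It remains to evaluate $W$. The term $\ell_0(\epsilon_n)$ contributes nothing, since $T$ integrates to zero over $V_n$. Let $V'$ be an independent copy of $V$, and put
$$
g(y)=u(y)-E_{V,V'}\,u\{y+t(V-V')\}.
$$
Substituting $y=\epsilon_n-tV_n$ and using (8) and (9) gives
$$
\Big|W/\rho-\int f_ng\ell\Big|\lessapprox\delta\|u\|,\qquad\Big|\int f_ng\ell-\int g(\bar f-f_n)\Big|\lessapprox\|u\|K/n .
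$$
The integral $\int gf_n$ is negligible, and (11) applies to $g$. After division by $L/n$, the expected errors are, up to factors $n^{o(1)}$,
$$
(n/L^3)^{1/2},\qquad n^{2\eta}(L/n)^{1/2},\qquad n^{\eta/2}(L/K)^{1/2}.
$$
Each is $O(n^{-c})$. Therefore $E|W/\rho-\mathbb P_ng|=o(L/n)$.

Now $\mathbb P_ng=(n-1)^{-2}\sum_{i,l<n}\tilde k(r_i-r_l)$, where $\tilde k$ has Fourier transform
$$
\hat k(\lambda/L)\{1-|Ee^{it\lambda V}|^2\}.
$$
Since $tL\to j\ne0$ and $V$ is nondegenerate, $\tilde k(0)/L\to c_j>0$. The off-diagonal terms form a U-statistic whose first-order projection $\tilde k*p_t$ is negligible. Their total has $L^2$ norm $O(\sqrt L/n)$. Hence
$$
E|W-c_j\rho L/n|=o(\rho L/n).
$$
Apply Lemma 2 with $v=c_j\rho L/(2n)$. By (13), (14) and (7),
$$
\Pr(|D|\le M)\le CM/(\rho L)^{1/2}+o(1)\to0 .
$$
This proves (b), and hence the theorem. ∎

**Proof of Theorem II.**

*Case (I).* We may assume $1<s<2$. Put $K=n^{1/(1+2s)}$, so that $K^3/n=O(n^{-c})$. Let $p_t$ be the density of $r=\epsilon-tx$. Put $\psi_t=-p_t'/p_t$ and $\bar\psi_i=-\partial_i\log m(r)$. The latter is the score at $r_i$ of the predictive density with $r_i$ left out.

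We first show that, uniformly for bounded $t$ and for each fixed $C$,
$$
E\,e^{C|r_i|}\{\bar\psi_i-\psi_t(r_i)\}^2\le n^{-c}. \tag{15}
$$

The derivative $(\sqrt{\bar f})^{(k)}$ is $\sqrt{\bar f}$ times a polynomial of weighted degree $k$ in the ratios $\bar f^{(j)}/\bar f$. Each ratio is a conditional expectation of $\sigma^{-j}$ times a Hermite polynomial in a standard normal variable. The Jensen and Hölder inequalities and Lemma 3 give
$$
\|(\sqrt{\bar f})^{(k)}\|_2^2\le C\langle\sigma^{-2k}\rangle\lessapprox K^{2k}.
$$
The functions $\sqrt{p_t}$ are locally $s$-Hölder, with constants decaying at a Gaussian rate. They are therefore bounded in the Sobolev norm of any order $s'\in(1,s)$. Splitting Fourier frequencies at $\Omega=Kn^\eta$ gives
$$
\|(\sqrt{\bar f}-\sqrt{p_t})'\|_2\lessapprox\Omega(K/n)^{1/2}+\Omega^{1-k}K^k+\Omega^{1-s'}=O(n^{-c})
$$
for small $\eta$ and large $k$.

With $\bar\psi=-\bar f'/\bar f$,
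$$
(\bar\psi-\psi_t)\sqrt{p_t}=\bar\psi(\sqrt{p_t}-\sqrt{\bar f})-2(\sqrt{\bar f}-\sqrt{p_t})'.
$$
On $[-R,R]$ we have $|\bar\psi|\lessapprox K$, by (6) and Lemma 3. Also $e^{CR}=n^{o(1)}$, and the event $|r_i|>R$ contributes negligibly. This proves (15).

Let $a_t(y)=E(x\mid r=y)$. Since $EV=0$, Bayes' formula gives
$$
|a_t(y)|\le C\rho|t|e^{C|y|},\qquad E(x^2\mid r=y)\le C\rho e^{C|y|}.
$$
Write $d_i=\bar\psi_i-\psi_t(r_i)$. Then
$$
Z'(t)=\sum_ix_i\psi_t(r_i)+\sum_i\{x_i-a_t(r_i)\}d_i+\sum_ia_t(r_i)d_i .
$$

The first sum has variance $O(n\rho)$ and mean $-nI'(t)$, where $I(t)=\int f_0\log f_0-\int p_t\log p_t$ is the mutual information between $x$ and $r$. Given all the $r_i$, the second sum has independent centered terms. Applying (15) to the last two sums gives, for some $c_0>0$,
$$
E|Z'(t)+nI'(t)|\le C(n\rho)^{1/2}+Cn^{-2c_0}n\rho|t|. \tag{16}
$$
Moreover, for bounded $t$,
$$
I(t)\ge\rho\,EH^2\{f_0(\cdot+tV),p_t\}\ge\tfrac14\rho\,EH^2\{f_0(\cdot+tV),f_0(\cdot+tV')\}\ge c\rho t^2 .
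$$

Put $z=(n\rho)^{1/2}t$ and $G_n(z)=(1+|z|)^{3/2}+n^{-c_0}z^2$. Define
$$
U_n=\int\frac{|Z'(t)+nI'(t)|}{G_n(z)}\,dt,
$$
over a bounded interval containing the support of $\pi$. By (16), $EU_n=O(1)$. Throughout that interval,
$$
Z(t)-Z(0)\le-cz^2+U_nG_n(z).
$$
Substitution in (2) gives $BF^n_{21}=O_P\{(n\rho)^{-1/2}\}$.

*Case (II).* Here $b<1$, and $K=n^{1/(1+2s)}$ satisfies $\rho K=O(n^{-c})$. Condition on the design and on the observations with $B_i=0$. There remain $n_1\sim n\rho$ observations.

By Lemma 3, the current posterior satisfies $n_1\langle H^2(f,f_0)\rangle\to0$ in probability. Under each model, the joint predictive law of the remaining observations is therefore within $o_P(1)$ in total variation of its version with $f_0$ known. Divide both predictive densities by $\prod f_0(Y_i)$ and apply Markov's inequality. This gives
$$
BF^n_{21}=\{BF^n_{\rm known}+o_P(1)\}/\{1+o_P(1)\}.
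$$
The test $|\sum_ix_iY_i|>n_1^{3/4}$ is consistent at zero and at every fixed $\beta\ne0$. The two marginal laws with $f_0$ known are thus asymptotically singular, so $BF^n_{\rm known}\to0$ in probability. ∎

**Proof of Theorem III.** Take $\delta=n^{-2/3}$ and $M=2n^a$. Finite Fisher information gives $H^2\{f_0,f_0(\cdot+y)\}\le Cy^2$. For admissible $t$, the laws of the samples $(x,\epsilon)$ and $(x,\epsilon-tx)$ are therefore within $O(\sqrt n\,\delta)=o(1)$ in total variation. This proves hypothesis (a) of Lemma 1.

For (b), put $\alpha_l=\alpha l^2$. Let $N_l(y)$ count the points $r_1,\dots,r_{n-1}$ in the level-$l$ cell containing $y$. Conjugacy gives $\log\bar f=\log\phi+\lambda$, where
$$
\lambda(y)=\sum_{l\ge1}\log\frac{2\{\alpha_l+N_l(y)\}}{2\alpha_l+N_{l-1}(y)}.
$$
In Lemma 2 take $u=\log\bar f$, and let $u^-$ omit $r_{n-1}$. Then
$$
W=\tfrac12E_{V,V'}\int f_0(y)\{u(y-tV)-u(y-tV')\}^2dy\ge0. \tag{17}
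$$

*Moments.* The density of $r_i$ is bounded and has a Gaussian moment. Every level-$l$ cell thus has probability at most $C2^{-cl}$. Each summand of $\lambda$ is $O(\log n)$ and vanishes when $N_{l-1}(y)=0$. All fixed moments of $T$ and $\Delta$ are therefore $\lessapprox1$.

Deleting $r_{n-1}$ changes $\lambda(y)$ by at most
$$
C\sum_{l\ge0}\frac{1\{r_{n-1}\text{ and }y\text{ share their level-}l\text{ cell}\}}{1+N_l^-(y)},
$$
where $N_l^-$ omits that point. If $N$ is binomial$(k,q)$, then $E(1+N)^{-1}\le1/\{(k+1)q\}$. The $l$th term consequently has second moment at most $C\min(2^{-cl},1/n)$. Minkowski's inequality gives $E(T-T^-)^2\lessapprox1/n$.

*Lower bound on $W$.* Fix a compact interval on a neighborhood of which $f_0$ is bounded below, and let $l=\lceil\log_2n\rceil$. The interval contains order $n$ cells of level $l$, each with length and probability of order $1/n$.

Fix $e$ with $|e|\asymp\delta$. For each such cell $I$, the translate $I+e$ meets at most two cells of level $l-1$, both disjoint from $I$. Call $I$ *good* if it contains exactly one data point and those cells contain none. Each cell is good with probability at least $c$. Changing one observation changes the number of good cells by $O(1)$. By the Efron–Stein inequality, there are at least $cn$ good cells with probability $1-O(1/n)$.

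On a good cell, $\lambda(\cdot+e)$ takes at most two values. Follow the single data point down three levels, and consider the empty sibling cell at each level. These three cells have length of order $1/n$, and $\lambda$ is constant on each. Successive constants differ by
$$
\log(1+1/\alpha_k)-\log\{1+1/(2\alpha_{k+1})\}\ge c/\log^2n,\qquad k=l+1,l+2 .
$$
For two of the three cells, $\lambda(\cdot+e)$ takes the same value on at least half of each. Hence
$$
\int_I\{\lambda(y)-\lambda(y+e)\}^2dy\ge c/(n\log^4n).
$$

Sum over good cells, and average over $e=t(V-V')$ on the event $|V-V'|\ge c$. The corresponding increments of $\log\phi$ are $O(\delta)$. By (17), $W\ge v=c/\log^4n$ with probability tending to one. Lemma 2 now gives
$$
\Pr(|D|\le M)\le o(1)+n^{o(1)}(M/\sqrt n+1/M)\to0 .
$$
Lemma 1 completes the proof. ∎

**Proof of Theorem IV.**

*Case (I).* Averaging a likelihood over a known predictor law is the device behind the model-X e-statistics of Grünwald, Henzi and Lardy (2024). Here the averaged likelihood is absorbed by the prior.

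Let $\Pi^{**}$ be the law of a draw from $\Pi^*$ after one further convolution with the law of $x'\theta$, where $\theta\sim\Lambda$. By construction, $\Pi^*=(\Pi+\Pi^{**})/2$. Thus $\Pi^{**}\le2\Pi^*$.

Let $\Theta$ be the nonzero vectors supported outside $\gamma_0$. For $\theta\in\Theta\cup\{0\}$, define
$$
\mathcal L(\theta)=\iint\prod_if(Y_i-x_{\gamma_0,i}'\beta_{\gamma_0}-x_i'\theta)\,\Pi^*(df)\,\pi(d\beta_{\gamma_0}).
$$
Condition on $(Y,X_{\gamma_0})$ and average over the other predictors. This replaces $f$ by its convolution with the law of $x'\theta$. Hence
$$
E\int_\Theta\frac{\mathcal L(\theta)}{\mathcal L(0)}\,q(\theta)\,\Lambda_0(d\theta)\le2. \tag{18}
$$
The posterior odds in the statement equal $\{(1+\omega)^p-1\}\int_\Theta\{\mathcal L(\theta)/\mathcal L(0)\}\,\Lambda_0(d\theta)$. Now use $q\ge1/2$.

*Case (II).* We first show that weak convergence of model laws to the true law forces the coefficients to converge. Let $d_k$ be the coefficient errors, and let $\varphi_x,\varphi_k,\varphi_\epsilon$ be the characteristic functions of a row, the model residual and the true residual. Weak convergence implies
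$$
\varphi_x(a+ud_k)\varphi_k(u)\to\varphi_x(a)\varphi_\epsilon(u)
$$
locally uniformly.

If $|d_k|\to\infty$, taking $a=0$ and $u=c/|d_k|$ contradicts nonsingularity of the covariance. If $d_k\to d$, taking $a=-ud$ and $a=0$ gives $|\varphi_x(ud)|=1$ for all small $u$. Hence $d=0$.

For each $\eta>0$, the laws with $|\beta-\beta_0|>\eta$ thus lie outside a weak neighborhood of the truth. By the theorem of Schwartz (1965), their integrated likelihood ratio is exponentially small, while Kullback–Leibler support makes that of $\gamma_0$ at least $e^{-o(n)}$. Their posterior odds against $\gamma_0$ tend to zero.

For small $\eta$, the remaining wrong models contain $\gamma_0$ and have extra coefficients satisfying $|\theta|\le\eta$. By (18), their expected posterior odds are at most $C/\inf_{|\theta|\le\eta}q(\theta)$. Let $\eta\to0$. ∎

## REFERENCES

Bousquet, O. and Elisseeff, A. (2002), "Stability and generalization", J. Mach. Learn. Res., 2, 499–526.

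Castillo, I. and Rousseau, J. (2015), "A Bernstein–von Mises theorem for smooth functionals in semiparametric models", Ann. Statist., 43, 2353–2383.

Chae, M., Kim, Y. and Kleijn, B. (2019), "The semi-parametric Bernstein–von Mises theorem for regression models with symmetric errors", Statist. Sinica, 29; arXiv:1607.04367.

Chae, M., Lin, L. and Dunson, D. B. (2019), "Bayesian sparse linear regression with unknown symmetric error", Information and Inference, 8; arXiv:1608.02143.

Diaconis, P. and Freedman, D. (1986), "On inconsistent Bayes estimates of location", Ann. Statist., 14, 68–87.

Freedman, D. (1965), "On the asymptotic behavior of Bayes estimates in the discrete case II", Ann. Math. Statist., 36, 454–456.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. (2000), "Convergence rates of posterior distributions", Ann. Statist., 28, 500–531.

Grünwald, P., Henzi, A. and Lardy, T. (2024), "Anytime-valid tests of conditional independence under model-X", J. Amer. Statist. Assoc., 119, 1554–1565.

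Hanson, T. and Johnson, W. O. (2002), "Modeling regression error with a mixture of Polya trees", J. Amer. Statist. Assoc., 97, 1020–1033.

Kruijer, W., Rousseau, J. and van der Vaart, A. (2010), "Adaptive Bayesian density estimation with location-scale mixtures", Electronic J. Stat., 4, 1225–1257.

Kundu, S. and Dunson, D. B. (2011), "Bayes variable selection in semiparametric linear models", arXiv:1108.2722.

Kuo, L. and Mallick, B. (1997), "Bayesian semiparametric inference for the accelerated failure-time model", Can. J. Stat., 25, 457–472.

Lavine, M. (1994), "More aspects of Polya tree distributions for statistical modelling", Ann. Statist., 22, 1161–1176.

Lee, K., Chae, M. and Lin, L. (2021), "Bayesian high-dimensional semi-parametric inference beyond sub-Gaussian errors", J. Korean Statist. Soc., 50; arXiv:2008.13174.

Linero, A. R. (2026), "A simple example of Bayesian nonparametric inconsistency", arXiv:2607.28958.

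Petrone, S. and Raftery, A. E. (1997), "A note on the Dirichlet process prior in Bayesian nonparametric inference with partial exchangeability", Statist. Probab. Lett., 36, 69–83.

Schwartz, L. (1965), "On Bayes procedures", Z. Wahrsch. Verw. Gebiete, 4, 10–26.

Shen, W., Tokdar, S. T. and Ghosal, S. (2013), "Adaptive Bayesian multivariate density estimation with Dirichlet mixtures", Biometrika, 100, 623–640.

Talagrand, M. (2011), "Mean Field Models for Spin Glasses, Volume I", Springer.

Walker, S. and Mallick, B. (1999), "A Bayesian semiparametric accelerated failure time model", Biometrics, 55, 477–483.
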